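# Lack of Fit Without Predictable Residuals: Can a Rejected Learner Be Improved?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Goodness-of-fit tests for black-box learners search for predictable structure in held-out residuals, and a rejection is read as evidence that a better learner is within reach. We ask whether every valid test supports this reading. Suppose that a test rejects with $n$ observations. For a binary response, $n$ observations then suffice to lower the mean squared error. For a response with finitely many values, order $n^2$ observations suffice, and we show that $n^2/\log^2 n$ can be necessary with only three values. In that case an explicit test needs almost quadratically fewer observations than any test calibrated by the unpredictability of the residuals. For a bounded real response, no finite sample size suffices. The supremal power of a distribution-free level-$\alpha$ test against alternatives on which the midrange fit cannot be improved is exactly $\min\{1,\alpha 2^n/(n+1)\}$. The construction, which rests on a Bell inequality, also certifies that the irreducible error is near zero where no learner can beat a constant.

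**KEYWORDS:** Bell inequality; Distribution-free inference; General learning procedures; Model checking; Residual prediction

## 1. Introduction

Forests, boosting and neural networks are usually judged by their mean squared error (MSE) on a test set. This figure adds irreducible noise to the error of the learner, so it does not reveal whether the learner could do better. He, Chen, and Zhu (2025) addressed the difficulty with a test based on cumulative covariances of held-out residuals, which treats binary and continuous responses alike. An analyst whose learner fails such a test will want a better one. How much data does it take to find one, and does the answer depend on the type of response?

An example shows that the question is not routine. Two categorical predictors have $M$ levels each, and each level carries a hidden sign. The response records both signs and is positive when they agree. After order $M^{1/2}$ observations, ties in each predictor show that it determines its sign. The sign of the response is then known to be a function of the predictors, and the fit "zero" is refuted. Predicting a new response, however, requires that both of its levels have been seen. This first happens after order $M^{2/3}$ observations.

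The usual tests do not reason in this way. Shah and Bühlmann (2018) and Janková et al. (2020) regress the residuals on the predictors. He, Chen, and Zhu (2025), building on Li et al. (2023), correlate the residuals with marginal indicators. Liu, Yang, and Xu (2026) enlarge these directions to a dense kernel class. Tests specific to classifiers include those of Zhang, Ding, and Yang (2023), Javanmard and Mehrabi (2024), and Chen and Lei (2026).

For binary labels, a test can always be converted into a predictor. This principle goes back to Yao (1982). It underlies the equivalence of refutation and learning (Vadhan 2017; Kothari and Livni 2018) and the theory of outcome indistinguishability (Dwork et al. 2021), which are the closest precedents for our question. Kong and Valiant (2018) showed that the explained variance of a $p$-dimensional linear model can be estimated from $n\asymp p^{1/2}$ observations. That separates testing from accurate estimation, but an MSE improvement of order $1/n$ is still available at the same sample size. Martingale methods are also known not to exhaust the valid tests of some composite hypotheses (Ramdas et al. 2022; Vovk and Wang 2024). We know of no earlier result separating the rejection of a regression fit from its improvement.

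Our contributions, summarized in Table 1, are as follows. (a) The binary principle fails as soon as the response has three values, and the largest possible gap is quadratic up to logarithms. (b) Gaps arbitrarily close to quadratic occur for finite responses even when the test assumes nothing about the predictors. (c) For real responses the gap is infinite, and we determine the optimal power exactly at every sample size.

**Table 1.** Worst-case sample size needed to lower the MSE by an inverse power of $n$, after a rejection with $n$ observations.

| Response | Sample size | Source |
|---|---|---|
| Two values | at most $n$ | Theorem 1(a), classical argument |
| $L\ge3$ values | between orders $n^2/\log^2 n$ and $n^2\log L$ | Theorems 1(b) and 2 |
| An interval | infinite | Theorem 4 |

Section 2 formulates the problem and gives conditions under which rejection implies improvement. Section 3 contains the main results, and Section 4 concludes. Proofs are in the Appendix.

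We write $I(\cdot)$ for an indicator, $D_y$ for the point mass at $y$, and $[M]=\{1,\ldots,M\}$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. The law of the predictors is called the design.

## 2. Methodology

### 2.1. Problem Formulation

Let $Z=(\mathbf x,Y)$, where $\mathbf x=(X_1,\ldots,X_p)^\top$ and $Y$ takes values in a known set $\mathcal Y$ with $\{-1,1\}\subseteq\mathcal Y\subseteq[-1,1]$. Put $m(\mathbf x)=E(Y\mid\mathbf x)$. Given its training set, a learner is a fixed function $f$. We assume that $|f|\le1-b$ for some $b>0$, and write $\varepsilon=Y-f(\mathbf x)$. The hypothesis is

$$H_0:\ m(\mathbf x)=f(\mathbf x)\ \text{almost surely},\tag{2.1}$$

with the conditional law of $Y$ otherwise unrestricted.

A test is a measurable function $\phi(Z_1,\ldots,Z_n)\in[0,1]$ of an independent and identically distributed (iid) test set. It has *level $\alpha$ for a design* if $E\phi\le\alpha$ under every law with that design satisfying (2.1). It is *distribution-free* if this holds for all designs.

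Let $\mathcal P$ be a finite or countable family of alternatives. The *power on* $\mathcal P$ is $\inf_{P\in\mathcal P}E_P\phi$. With $R_P(g)=E_P\{Y-g(\mathbf x)\}^2$, define the *gain*

$$G_N(\mathcal P)=\sup_{\hat g}\inf_{P\in\mathcal P}\{R_P(f)-E_PR_P(\hat g)\}.\tag{2.2}$$

The supremum is over all learning procedures that use $N$ observations. They may know $f$ and $\mathcal P$, and their computing power is unlimited. The choice $\hat g=f$ gives $G_N\ge0$. We call $\mathcal P$ *unimprovable* if $G_N(\mathcal P)=0$ for every $N$.

**Remark 1 (Approximate null).** He, Chen, and Zhu (2025) allow $\sup|m-f|$ to be of order $r$ under the null, and require $nr\to0$. By Lemma A.2, a level-$\alpha$ test of (2.1) has size at most $\alpha+nr/b$ when $\sup|m-f|\le r$. The two formulations therefore agree asymptotically under their condition.

### 2.2. Residual Prediction Revisited

Call a test on $N$ observations *prediction-based* if it keeps its level whenever the predictors are iid from the design and the responses in $\mathcal Y$, possibly dependent, satisfy

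$$E(\varepsilon_i\mid\mathbf x_1,\ldots,\mathbf x_N,Y_1,\ldots,Y_{i-1})=0,\qquad i\in[N].\tag{2.3}$$

Such a test uses only the unpredictability of the residuals. One example fits any bounded function $a$ on part of the sample and refers $\sum_i\varepsilon_ia(\mathbf x_i)$ on the remainder to Hoeffding's bound. Tests that bet sequentially on the residuals are another.

For continuous predictors with marginal distribution functions $F_k$, the aggregated cumulative covariance is

$$\sum_{k=1}^p\mathrm{CCov}(\varepsilon\mid X_k)=\tfrac12E\{\varepsilon_1\varepsilon_2V(\mathbf x_1,\mathbf x_2)\},$$

where $V(\mathbf x_1,\mathbf x_2)=\sum_kK_1\{F_k(X_{1k}),F_k(X_{2k})\}$ and $K_1(s,t)=s^2+t^2-2\max(s,t)+2/3$. The gain limits both approaches.

**Proposition 1 (Limits of residual prediction).** *Suppose that the members of $\mathcal P$ share one design.*

*(a) A prediction-based level-$\alpha$ test on $N$ observations has power at most $\alpha+NG_N(\mathcal P)^{1/2}/b$ on $\mathcal P$.*

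*(b) For every square-integrable kernel $V$,*

$$\inf_{P\in\mathcal P}E_P\{\varepsilon_1\varepsilon_2V(\mathbf x_1,\mathbf x_2)\}\le2\{G_1(\mathcal P)\,EV^2\}^{1/2}.$$

When $E(\varepsilon^2\mid\mathbf x)$ is bounded away from zero, part (b) bounds the least favorable noncentrality $NE(\varepsilon_1\varepsilon_2V)/\{E(\varepsilon_1^2\varepsilon_2^2V^2)\}^{1/2}$ by a multiple of $NG_1^{1/2}$. This covers the cumulative covariance and every other choice of kernel.

### 2.3. When Rejection Implies Improvement

**Theorem 1 (Finitely many response values).** *Suppose that a test on $n$ observations has level $\alpha$ for the design of each $P\in\mathcal P$, and power at least $\alpha+\gamma$ on $\mathcal P$, where $\gamma>0$.*

*(a) If $|\mathcal Y|=2$, then $G_n(\mathcal P)\ge2b\gamma^2/n$.*

*(b) If $|\mathcal Y|=L$ and $N\ge n\lceil2n\gamma^{-2}\log L\rceil$, then $G_N(\mathcal P)\ge b^2\gamma^2/(4n^2)$.*

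Part (a) is an information-theoretic form of Yao's argument. Part (b) applies the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). They serve as benchmarks for Section 3.

**Remark 2.** The gain cannot exceed the reducible error $E(m-f)^2$, so the orders $n^{-1}$ and $n^{-2}$ cannot be raised. For (a), shift a binary mean by $Cn^{-1/2}$. For (b), take $\mathcal Y=\{-1,0,1\}$ and $f\equiv0$, let $Y$ equal $1$ with probability $C/n$ and $0$ otherwise, and apply the sign test.

## 3. Tests That Do Not Predict the Residuals

In each model below, $f$ is a constant that uses no data. Hence $N$ counts all observations available to a competing learner.

### 3.1. Three-Valued Responses

Suppose that $\mathcal Y$ contains a point $u\in(-1,1)$, and let $\mathbf x\sim\mathcal N(\mathbf0,\mathbf I_p)$. Define

$$h=\frac{1+Y}{1+f(\mathbf x)}\{2I(Y>u)-1\},\qquad\boldsymbol\nu=E(h\mathbf x).$$

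Under $H_0$, heteroscedasticity can make $\boldsymbol\nu$ nonzero. However, $E(|h|\mid\mathbf x)=1$, and so

$$\|\boldsymbol\nu\|=\sup_{\|\mathbf v\|=1}E(h\,\mathbf v^\top\mathbf x)\le E|X_1|=(2/\pi)^{1/2}.\tag{3.1}$$

A correct mean thus limits how strongly the shape of the response can depend on the predictors. We check this limit with a U-statistic of the type studied by Zhong and Chen (2011). For a tuning parameter $\xi>0$, reject when

$$U=\frac1{n(n-1)}\sum_{i\ne j}h_ih_j\mathbf x_i^\top\mathbf x_j>\frac2\pi+\frac1{2\pi\xi^2}.\tag{3.2}$$

**Model 1 (Single index).** Put $b=(1+u)/2$ and $f\equiv b-1$. For $\mathbf w\in\{\pm p^{-1/2}\}^p$, let

$$m(\mathbf x)=f-(b/2)\cos(\xi\,\mathbf w^\top\mathbf x).$$

Given $\mathbf x$, the response has mean $m(\mathbf x)$. It is supported on $\{-1,1\}$ if $\mathbf w^\top\mathbf x>0$, and on $\{-1,u\}$ otherwise.

Here $m\in[-1+b/2,\,u-b/2]$, so the model is well defined and its conditional variance is bounded away from zero. Its reducible error is at least $b^2/8$. Cosine links are known hard cases for learning (Song, Zadik, and Bruna 2021), and exposing an index by transforming the response goes back to Li (1991).

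**Theorem 2 (A quadratic gap with three values).** *For $u\in(-1,1)$ and $\alpha\in(0,1/2)$, there is a constant $c>0$ with the following property. If $n\le N\le cn^2$ and $p=16N$, then for a suitable $\xi$ the test (3.2) has level $\alpha$ for the Gaussian design and power at least $1-\alpha$ on the family $\mathcal P$ of Model 1, while*

$$G_N(\mathcal P)\le\exp(-cn/N^{1/2}).$$

Taking $N=\lfloor\{cn/(A\log n)\}^2\rfloor$ and applying Proposition 1(a) gives the following.

**Corollary 1.** *Fix $A>4$. There are alternatives that (3.2) detects with $n$ observations, although for some $N\asymp n^2/\log^2n$ the gain is at most $n^{-A}$ and every prediction-based test on $N$ observations has power at most $\alpha+o(1)$.*

The exponent $2$ in the sample size of Theorem 1(b) is therefore sharp for every finite response set with at least three points.

### 3.2. Distribution-Free Tests

Inequality (3.1) uses knowledge of the design. We now remove that requirement by extending the example in Section 1.

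Fix $j\ge2$ and an injection $\tau:\{\pm1\}^j\to(0,1)$. Let $\mathcal Y$ consist of $\pm1$ and the $2^{j+1}$ distinct numbers

$$y(\mathbf r,s)=r_1\cdots r_j\,\{3+s\tau(\mathbf r)\}/4,\qquad\mathbf r\in\{\pm1\}^j,\ s=\pm1.$$

Each of the latter determines its vector $\mathbf r$. Assign vectors to $\pm1$ as well, so that $r_1(y)\cdots r_j(y)=\operatorname{sign}(y)$ throughout $\mathcal Y$.

Divide $\mathbb R$ into $M$ intervals of equal standard normal probability, and let $A_l\in[M]$ index the interval containing $X_l$. Two observations *conflict* if, for some $l\in[j]$, they have the same $A_l$ and different $r_l(Y)$. The test rejects when there is no conflict.

**Model 2 (Hidden signs).** Let $f\equiv0$ and $\mathbf x\sim\mathcal N(\mathbf0,\mathbf I_p)$ with $p\ge j$. For maps $\omega_1,\ldots,\omega_j:[M]\to\{\pm1\}$, set $r_l=\omega_l(A_l)$ and $Y=y(\mathbf r,s)$, where $s$ is an independent fair sign.

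**Theorem 3 (A distribution-free gap).** *For $\alpha\in(0,1)$ there is a constant $C$ such that, for $n\ge Cj$ and a suitable $M$, this test is distribution-free at level $\alpha$ and has power one on the family $\mathcal P$ of Model 2, while for all $N$,*

$$G_N(\mathcal P)\le(Cj^2N/n^2)^j.$$

For any $A,\epsilon>0$, a fixed finite response set therefore gives $G_N=o(n^{-A})$ at $N=\lfloor n^{2-\epsilon}\rfloor$.

### 3.3. Real-Valued Responses

**Theorem 4 (Exact power against unimprovable fits).** *Let $\mathcal Y=[-1,1]$, $f\equiv0$, $n\ge1$ and $\alpha\in(0,1)$. Over all distribution-free level-$\alpha$ tests $\phi$ on $n$ observations and all unimprovable families $\mathcal P$,*

$$\sup_{\phi,\mathcal P}\ \inf_{P\in\mathcal P}E_P\phi=\min\Big\{1,\frac{2^n\alpha}{n+1}\Big\}.$$

For comparison, no distribution-free test has power above $2^n\alpha$ against any alternative $P$. Indeed, randomizing the sign of $Y$ gives a null law $Q$ with $P\le2Q$. Ruling out all improvement costs only the factor $n+1$.

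The test works as follows. Let $\mathbb V$ be the vector space over $\mathbb F_2$ with basis $\{e_{\boldsymbol\beta}:\boldsymbol\beta\in\{\pm1\}^n\}$. A *table* is a finitely supported map $W:\mathbb Z^n\times[n]\to\mathbb V$. There are countably many tables, so we may fix an injection $\tau$ from them into $(0,1]$. For $\eta\in(0,1/2)$, a *codeword* is a number

$$y(B,W,s)=B\{1-\eta+\eta s\tau(W)\},\qquad B,s\in\{\pm1\}.$$

A codeword determines $B$ and $W$. Put $\mathbf a=(\lfloor X_{11}\rfloor,\ldots,\lfloor X_{n1}\rfloor)$. Let $\mathcal E$ be the event that every $Y_i$ is a codeword $y(B_i,W_i,s_i)$ and

$$\sum_{i=1}^nW_i(\mathbf a,i)=e_{(B_1,\ldots,B_n)}.\tag{3.3}$$

The test is

$$\phi=\min\{1,\alpha(2-2\eta)^n/(n+1)\}\,I(\mathcal E).\tag{3.4}$$

**Model 3 (Shared secrets).** Let $X_1$ be uniform on $[1,M+1)$, and let any other predictors be independent standard normal variables. Choose signs $B(1),\ldots,B(M)$. For each $\mathbf a\in[M]^n$, choose *shares* $C_{\mathbf a,1},\ldots,C_{\mathbf a,n}\in\mathbb V$ with sum $e_{(B(a_1),\ldots,B(a_n))}$. For $k\in[M]$, let $W^{(k)}(\mathbf a,i)=C_{\mathbf a,i}$ if $\mathbf a\in[M]^n$ and $a_i=k$, and let it be zero otherwise. With $k=\lfloor X_1\rfloor$ and an independent fair sign $s$, set $Y=y\{B(k),W^{(k)},s\}$. The family contains these laws for all $M$, signs and shares.

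We show in Appendix A.5 that this family is unimprovable and that $\mathcal E$ holds almost surely under each member. At $\alpha=0.05$, the test (3.4) has power one with $n=8$ and $\eta=0.04$. By Theorem 4, seven observations cannot give power above $0.8$.

**Remark 3 (Origins of the construction).** For $n=2$, one coordinate of (3.3) is the game of Clauser et al. (1969). The residual signs play the part of the questions, because $H_0$ forces them to be random. Model 3 imitates the box of Popescu and Rohrlich (1994), in the multiparty form considered by Barrett and Pironio (2005). Convincing a verifier through isolated parties without revealing a secret is the idea of Ben-Or et al. (1988). Shah and Peters (2020) hide information in the digits of a real variable for a different purpose.

The same event gives information on the irreducible error $\sigma^2=E\{\operatorname{var}(Y\mid\mathbf x)\}$.

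**Corollary 2 (Certifying the irreducible error).** *Set $\hat\sigma^2=\eta^2+4n^{-1}\log\{(n+1)/\alpha\}$ on $\mathcal E$, and $\hat\sigma^2=1$ otherwise. Then $\Pr(\sigma^2\le\hat\sigma^2)\ge1-\alpha$ under every law with $|Y|\le1$. Under Model 3, the first value is reported almost surely, although every learner, at every sample size, has worst-case MSE at least $(1-\eta)^2$.*

## 4. Conclusion

For binary responses, testing a learner and predicting its residuals are essentially the same task. For other responses they differ, because the shape of the conditional law can refute a fitted mean without indicating how to correct it. The resulting gap in sample size is quadratic, up to logarithms, for finite responses and infinite for real ones.

These are worst-case statements. Model 3 in particular is not a practical proposal: by Theorem 1(b), suppressing the gain up to sample size $N$ requires at least order $N/n^2$ digits per response. Model 1 needs only three response values. Two questions remain open. One is the exact logarithmic factor in Table 1. The other is the size of the gap for distribution-free tests with three values.

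## Appendix: Proofs

### A.1. Two Lemmas

Given a finitely supported prior $\Pi$ on $\mathcal P$, draw $P\sim\Pi$ and then $Z_0,Z_1,\ldots$ iid from $P$. This sequence is exchangeable. Define

$$\Delta_N(\Pi)=E\big[\{E(\varepsilon_0\mid\mathbf x_0,Z_1,\ldots,Z_N)\}^2\big].$$

By Jensen's inequality, $\Delta_N$ is nondecreasing in $N$.

**Lemma A.1.** $G_N(\mathcal P)=\inf_\Pi\Delta_N(\Pi)$.

*Proof.* Write $\hat g(\mathbf x_0)=f(\mathbf x_0)+a(\mathbf x_0,Z_1,\ldots,Z_N)$. The improvement under $P$ is $E_P(2a\varepsilon_0-a^2)$. Its $\Pi$-average has maximum $\Delta_N(\Pi)$, attained when $a$ is the conditional mean of $\varepsilon_0$. This maximizer satisfies $|a|\le2$. In particular, $G_N\le\inf_\Pi\Delta_N$.

Let $\lambda$ be a mixture of the laws $P^{N+1}$ with all weights positive. The functions $a$ with $|a|\le2$ form a convex, weakly compact subset of $L_2(\lambda)$. The average improvement is affine in $\Pi$. It is concave and norm-continuous in $a$, hence weakly upper semicontinuous. Under these conditions, the minimax theorem of Fan (1953) permits the exchange of $\sup_a$ and $\inf_\Pi$, which gives equality. ∎

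**Lemma A.2.** *Let $\theta$ be a law on $\mathcal Y$ with mean $f+\delta$, where $|f|\le1-b$. There is a law $\theta^\circ$ on $\mathcal Y$ with mean $f$ and $\mathrm{TV}(\theta,\theta^\circ)\le|\delta|/b$.*

*Proof.* For $\delta\ge0$, take $\theta^\circ=(1-t)\theta+tD_{-1}$ with $t=\delta/(1+f+\delta)$. The other case is symmetric. ∎

### A.2. Proofs of Proposition 1 and Theorem 1

Fix $\Pi$. By Lemma A.1, it suffices to prove each bound with $\Delta$ in place of $G$.

*Proposition 1.* Let $\theta_i$ be the law of $Y_i$ given $\mathbf x_1,\ldots,\mathbf x_N,Y_1,\ldots,Y_{i-1}$, and write its mean as $f(\mathbf x_i)+\delta_i$. Exchangeability and Jensen's inequality give $E\delta_i^2\le\Delta_N$. Drawing the responses successively from $\theta_i^\circ$ instead produces a law that satisfies (2.3). Coupling the two laws step by step bounds their TV distance by $\sum_iE|\delta_i|/b\le N\Delta_N^{1/2}/b$. This proves (a).

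For (b), write $E\{\varepsilon_0\varepsilon_1V(\mathbf x_0,\mathbf x_1)\}=E\{E(\varepsilon_0\mid\mathbf x_0,Z_1)\,\varepsilon_1V(\mathbf x_0,\mathbf x_1)\}$. Then apply the Cauchy–Schwarz inequality with $|\varepsilon_1|\le2$.

*Theorem 1(a).* Use the same two laws with $N=n$. Now $\theta_i^\circ$ is the unique law on $\{\pm1\}$ with mean $f(\mathbf x_i)$. The second law is therefore a mixture of iid null laws, and the TV distance is at least $\gamma$. Pinsker's inequality, the chain rule and the bound $\mathrm{KL}\le\chi^2$ give

$$2\gamma^2\le\sum_{i=1}^nE\,\mathrm{KL}(\theta_i\|\theta_i^\circ)\le\sum_{i=1}^nE\frac{\delta_i^2}{1-f(\mathbf x_i)^2}\le\frac{n\Delta_n}b.$$

*Theorem 1(b).* The conditional entropies $H_t=H(Y_0\mid\mathbf x_0,Z_1,\ldots,Z_t)$ are nonincreasing and lie in $[0,\log L]$. Hence some $t\le N-n$ satisfies $H_t-H_{t+n}\le\gamma^2/(2n)$.

Let $\theta_{\mathbf x}$ be the law of $Y_0$ given $\mathbf x_0=\mathbf x$ and $Z_1,\ldots,Z_t$. Modify $Z_1,\ldots,Z_{t+n}$ by redrawing the last $n$ responses independently from $\theta_{\mathbf x_i}$. The KL divergence of the original law from the modified one is

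$$\sum_{i=t+1}^{t+n}\{H_t-H(Y_i\mid\mathbf x_1,\ldots,\mathbf x_{t+n},Y_1,\ldots,Y_{i-1})\}\le n(H_t-H_{t+n})\le\gamma^2/2.$$

Their TV distance is thus at most $\gamma/2$. Replacing each $\theta_{\mathbf x_i}$ by $\theta^\circ_{\mathbf x_i}$ adds at most $n\Delta_t^{1/2}/b$. After this replacement, given $P$ and $Z_1,\ldots,Z_t$, the last $n$ observations are iid from a null law with the design of $P$. Applying the test to them yields $\gamma\le\gamma/2+n\Delta_N^{1/2}/b$. ∎

### A.3. Proof of Theorem 2

Set $\xi^2=c_1n/N^{1/2}$, with $c_1\in(0,1]$ to be chosen.

*The signal.* Let $g(z)=ze^{-z^2/2}$. Two integrations by parts give

$$E\{|X_1|\cos(\xi X_1)\}=-(2/\pi)^{1/2}\xi^{-2}\Big\{1+\int_0^\infty g''(z)\cos(\xi z)\,dz\Big\}.$$

By the Riemann–Lebesgue lemma, the expression in braces on the right is at least $1/2$ once $\xi$ exceeds an absolute constant $\xi_0$. Under Model 1,

$$E(h\mid\mathbf x)=\operatorname{sign}(\mathbf w^\top\mathbf x)\{1-\tfrac12\cos(\xi\mathbf w^\top\mathbf x)\}.$$

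For $\xi\ge\xi_0$ we obtain $\mathbf w^\top\boldsymbol\nu\ge(2/\pi)^{1/2}\{1+1/(4\xi^2)\}$, and so

$$EU=\|\boldsymbol\nu\|^2\ge2/\pi+1/(\pi\xi^2).$$

Under $H_0$, (3.1) gives $EU\le2/\pi$.

*The error probabilities.* Put $\bar h=2/b$. Under any law with Gaussian design, $|h|\le\bar h$ and $\|\boldsymbol\nu\|\le\bar h$. Hoeffding's variance formula gives, for $2\le n\le N$,

$$\operatorname{var}(U)\le\frac4nE(h\boldsymbol\nu^\top\mathbf x)^2+\frac{2E(h_1h_2\mathbf x_1^\top\mathbf x_2)^2}{n(n-1)}\le4\bar h^4\Big(\frac1n+\frac p{n^2}\Big)\le\frac{68\bar h^4N}{n^2}.$$

By Chebyshev's inequality, both error probabilities are at most $272\pi^2\bar h^4c_1^2$. Choose $c_1$ to make this at most $\alpha$. Then choose $c\le c_1/2$ so small that $N\le cn^2$ implies $\xi\ge\xi_0$. The condition $n\le cn^2$ also forces $n\ge2$.

*The gain.* Give $\mathbf w$ the uniform prior, and let $\mathbf w'$ be a draw from its posterior given $Z_1,\ldots,Z_N$. Put $\rho=\mathbf w^\top\mathbf w'$. The two vectors are conditionally iid given the sample, and $\mathbf x_0$ is independent of the sample and of both vectors. Therefore

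$$\Delta_N=\frac{b^2}4E\{\cos(\xi\mathbf w^\top\mathbf x_0)\cos(\xi\mathbf w'^\top\mathbf x_0)\}=\frac{b^2}4E\{e^{-\xi^2}\cosh(\xi^2\rho)\}\le\frac{e^{-\xi^2/2}+\Pr(|\rho|>1/2)}4.$$

For a fixed $\mathbf y\in\{-1,u,1\}^N$, let $\mathbf w'(\mathbf y)$ be the draw that would be made if the responses were $\mathbf y$, defined arbitrarily when $\mathbf y$ is impossible. It depends only on the predictors and on auxiliary randomness, so it is independent of $\mathbf w$. Hoeffding's inequality and a union bound over $\mathbf y$ give

$$\Pr(|\rho|>1/2)\le3^N\cdot2e^{-p/8}\le2e^{-N/2}.$$

Since $\xi^2\le N$, we conclude that $G_N\le\Delta_N\le e^{-\xi^2/2}\le\exp(-cn/N^{1/2})$. ∎

### A.4. Proof of Theorem 3

Let $M=\lfloor n^2/(C_0j^2)\rfloor$ and $C=2C_0$, with $C_0\ge1$ to be chosen. The condition $n\ge Cj$ gives $M\ge1$ and $M\ge n^2/(Cj^2)$.

*Level.* Take any null law. Since $1/2\le|Y|\le1$, each sign of $Y$ has conditional probability at least $1/3$. For all maps $g_l:[M]\to\{\pm1\}$, it follows that

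$$\sum_{l=1}^j\Pr\{r_l(Y)\ne g_l(A_l)\}\ge\Pr\Big\{\operatorname{sign}(Y)\ne\prod_lg_l(A_l)\Big\}\ge\frac13.$$

Choose each $g_l$ to minimize its term. Then for some $l$, the numbers $q_a=\min_{r=\pm1}\Pr\{A_l=a,\,r_l(Y)=r\}$ satisfy $\sum_aq_a\ge1/(3j)$.

Consider a sample of Poisson size with mean $n/2$. Its size is at most $n$ with probability at least $1/2$, and its counts of the pairs $(A_l,r_l)$ are independent. Hence

$$\Pr(\text{no conflict among }n\text{ observations})\le2\prod_a\{1-(1-e^{-nq_a/2})^2\}=2\exp\Big\{-\sum_a\psi(nq_a/2)\Big\},$$

where $\psi(t)=t-\log(2-e^{-t})$. This function is convex and increasing, with $\psi(0)=0$. On $[0,1]$ it satisfies $\psi(t)\ge(1-e^{-t})^2\ge t^2/4$, so $\psi(t)\ge\min(t,t^2)/4$ for all $t\ge0$. Jensen's inequality gives

$$\sum_a\psi(nq_a/2)\ge M\psi\Big(\frac n{6jM}\Big)\ge\frac14\min\Big(\frac n{6j},\frac{n^2}{36j^2M}\Big)\ge\frac{C_0}{144}.$$

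The choice $C_0=144\log(2/\alpha)$ yields level $\alpha$.

*Power and gain.* Model 2 never produces a conflict, so the power is one. Its regression function is $\frac34\prod_l\omega_l(A_l)$. Under the uniform prior, the posterior mean at $\mathbf x_0$ is zero unless all $j$ of its intervals have appeared in their respective coordinates. Given the sample, this has probability at most $(N/M)^j$. Thus $G_N\le\Delta_N\le(N/M)^j$. ∎

### A.5. Proofs of the Lower Bound in Theorem 4 and of Corollary 2

*A Bell inequality.* Consider any law. Let $q_\beta(\mathbf x)$ be the conditional probability that $Y$ is a codeword of sign $\beta$, and put $q=\max(q_1,q_{-1})$. We claim that

$$\Pr(\mathcal E)\le(n+1)\{Eq(\mathbf x)\}^n.\tag{A.1}$$

Condition on the predictors, which fixes $\mathbf a$. For each $i$ and $\beta$, independently draw $v_i(\beta)\in\mathbb V$ from the law of $W_i(\mathbf a,i)$ given that $Y_i$ is a codeword of sign $\beta$. Set $v_i(\beta)=0$ if that event has probability zero. By conditional independence of the responses,

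$$\Pr(\mathcal E\mid\mathbf x_1,\ldots,\mathbf x_n)=E_v\sum_{\boldsymbol\beta}I\Big\{\sum_iv_i(\beta_i)=e_{\boldsymbol\beta}\Big\}\prod_iq_{\beta_i}(\mathbf x_i).$$

Every sum $\sum_iv_i(\beta_i)$ lies in the span of $\sum_iv_i(1)$ and the $n$ differences $v_i(-1)-v_i(1)$. This span contains at most $n+1$ of the linearly independent vectors $e_{\boldsymbol\beta}$. At most $n+1$ indicators are therefore nonzero, and (A.1) follows.

*Level and power.* Codewords have absolute value at least $1-2\eta$. Under $H_0$, Markov's inequality applied to $1\pm Y$ gives $q\le1/(2-2\eta)$. By (A.1), the test (3.4) is distribution-free at level $\alpha$. Under Model 3, the left side of (3.3) is $\sum_iC_{\mathbf a,i}$, so $\mathcal E$ holds almost surely.

*Unimprovability.* Fix $M$. Draw the signs independently and uniformly. Independently for each $\mathbf a$, draw the shares uniformly subject to their prescribed sum. Any proper subcollection of these $n$ shares is then uniform, whatever the sum.

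Fix $k\in[M]$, and consider the shares stored in the tables $W^{(k')}$ with $k'\ne k$. For tuples $\mathbf a$ containing $k$, they form a proper subcollection. For the other tuples, their law does not involve $B(k)$. Hence $B(k)$ is independent of $\{B(k'),W^{(k')}\}_{k'\ne k}$.

Since $m(\mathbf x)=(1-\eta)B(\lfloor X_1\rfloor)$, the posterior mean at $\mathbf x_0$ vanishes unless $\lfloor X_{01}\rfloor$ has appeared in the sample. Thus $G_N\le\Delta_N\le N/M$ for every $M$, so $G_N=0$. Letting $\eta\downarrow0$ in (3.4) proves the lower bound.

*Corollary 2.* Compare $Y$ with $\beta(1-\eta)$, where $\beta$ maximizes $q_\beta(\mathbf x)$. This gives $\operatorname{var}(Y\mid\mathbf x)\le\eta^2+4\{1-q(\mathbf x)\}$. By (A.1),

$$\Pr(\mathcal E)\le(n+1)\exp\{-n(\sigma^2-\eta^2)/4\},$$

which is below $\alpha$ whenever $\sigma^2$ exceeds the value reported on $\mathcal E$. The last assertion follows from $G_N=0$ and $R_P(0)\ge(1-\eta)^2$. ∎

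### A.6. Proof of the Upper Bound in Theorem 4

Let $\phi$ be distribution-free at level $\alpha$, with power $\beta$ on an unimprovable family. As in Barber (2020), we build a null law on the predictors of a large sample. We arrange that $n+1$ different terms of its $n$-fold product each reproduce the alternative, with weight $2^{-n}$. Fix $\eta\in(0,1)$.

*Step 1: Balancing one response.* For a law $\theta$ on $[-1,1]$, let $\theta_+$ and $\theta_-$ be its restrictions to $(0,1]$ and $[-1,0]$. Put $\mu_\pm=\int|y|\,d\theta_\pm$ and $\delta=\mu_+-\mu_-$. Using upper signs for $y>0$ and lower signs for $y\le0$, define the nonnegative measure

$$K_\theta(y,\cdot)=\frac{|y|}{\mu_\pm+\eta}\,\theta_\mp+\frac\eta{\mu_\mp+\eta}\,D_y.$$

Integrating over each half-interval and adding gives

$$\int K_\theta(y,\cdot)\,\theta(dy)=\theta.\tag{A.2}$$

The first moment of $D_y+K_\theta(y,\cdot)$ is

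$$d(y)=y\Big(\frac{\eta\pm\delta}{\mu_\pm+\eta}+\frac\eta{\mu_\mp+\eta}\Big).$$

Because $\mu_\pm\le\mu_\mp+|\delta|$, we have $\int|d|\,d\theta_\pm\le2(|\delta|+\eta)$. The measure

$$\Lambda_\theta(y,\cdot)=\tfrac12\{D_y+K_\theta(y,\cdot)+|d(y)|D_{-\operatorname{sign}d(y)}\}$$

has first moment zero. By (A.2), its total mass $w_\theta(y)$ satisfies

$$\int w_\theta\,d\theta\le1+2|\delta|+2\eta.\tag{A.3}$$

Let $\chi(y)=(\max(y,0),\max(-y,0),I(y>0))^\top$ and $\mathbf v=\int\chi\,d\theta$. The formulas above show that

$$w_\theta(y)=c_0(\mathbf v)+\mathbf c(\mathbf v)^\top\chi(y),$$

where $c_0$ and $\mathbf c$ are bounded and Lipschitz on $[0,1]^3$, with constants depending only on $\eta$.

*Step 2: Choosing the sample.* For each integer $J$, Lemma A.1 provides a prior with $\Delta_{2J}\le1/J$. Under this prior, $E\{\chi(Y_0)\mid\mathbf x_0,Z_1,\ldots,Z_t\}$ is a martingale in $t$ with values in $[0,1]^3$. Its mean squared increments sum to at most $3$. Choose $t\in(J,2J]$ such that the increment from $t-1$ to $t$ has mean square at most $3/J$, and put $N=t+1$. Limits below are taken as $J\to\infty$ with $n$ and $\eta$ fixed.

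Draw $Z_1,\ldots,Z_N$ from the mixture. Let $\mathcal F_i$ be generated by $\mathbf x_i$ and all $Z_l$ with $l\ne i$. Let $\theta_i$ be the law of $Y_i$ given $\mathcal F_i$, with associated quantities $\delta_i$ and $\mathbf v_i$. Then $E\delta_i^2\le1/J$. Write $\Lambda_i=\Lambda_{\theta_i}(Y_i,\cdot)$, $w_i=w_{\theta_i}(Y_i)$ and $\bar w=N^{-1}\sum_iw_i$.

*Step 3: Controlling the total mass.* Put

$$\zeta_i=w_i-E(w_i\mid\mathcal F_i)=\mathbf c(\mathbf v_i)^\top\{\chi(Y_i)-\mathbf v_i\}.$$

Define $\zeta_1'$ by the same formula, with $\mathbf v_1$ replaced by $E\{\chi(Y_1)\mid\mathbf x_1,Z_3,\ldots,Z_N\}$. The choice of $t$ gives $E(\zeta_1-\zeta_1')^2=O(1/J)$. Since $\zeta_1'$ is $\mathcal F_2$-measurable, $E(\zeta_1'\zeta_2)=0$. Hence $E(\zeta_1\zeta_2)\to0$, and exchangeability gives $N^{-1}\sum_i\zeta_i\to0$ in $L_2$.

By (A.3), it follows that $\bar w\le1+2\eta+o_p(1)$. Since $\bar w$ is bounded uniformly in $J$,

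$$\limsup E\bar w^n\le(1+2\eta)^n.\tag{A.4}$$

*Step 4: Applying the test.* For every realization of the sample,

$$Q=(N\bar w)^{-1}\sum_{i=1}^ND_{\mathbf x_i}\otimes\Lambda_i$$

is a probability law satisfying $H_0$. Therefore

$$N^{-n}\sum_{i_1,\ldots,i_n}\int\phi\ d\bigotimes_{l=1}^n(D_{\mathbf x_{i_l}}\otimes\Lambda_{i_l})\le\alpha\bar w^n.\tag{A.5}$$

All terms are nonnegative, so we may keep only the tuples of distinct indices. For each such tuple, expand the product and keep $n+1$ terms: the one in which every response factor is $D_{Y_i}/2$, and the $n$ terms in which exactly one such factor is replaced by $K_{\theta_i}(Y_i,\cdot)/2$.

The first term has expectation $2^{-n}E\phi(Z_1,\ldots,Z_n)\ge2^{-n}\beta$. For the term with the replacement at index $i$, condition on $\mathcal F_i$. All other arguments of $\phi$ are then fixed and $Y_i\sim\theta_i$, so by (A.2) this term has the same expectation as the first.

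Taking expectations in (A.5), letting $J\to\infty$ and using (A.4), we obtain

$$(n+1)2^{-n}\beta\le\alpha(1+2\eta)^n.$$

Letting $\eta\downarrow0$ completes the proof. ∎
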